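# Database Matching Under Adversarial Column Deletions with Limited Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanism that deletes columns of an anonymized database can hinder de-anonymization far more effectively than random sampling. Existing analyses let this "adversary" inspect the whole database first, which is impossible when time-indexed data are published as they are collected. In this work, the adversary must decide on each of $n$ columns after seeing only the next $\lambda n$, and may delete a fraction $\delta$ of them. The matching capacity is determined for every $\lambda\in[0,1]$, in single-letter form for every i.i.d. database distribution. It is the infimal convolution of the causal and offline capacities: a window that slides over the whole database is worth exactly as much as one window used once. The same law holds for Markov databases with unbounded look-ahead. For uniform bits, the capacity moves from $1-2\delta$ to the Gilbert–Varshamov curve, and equals $1-2\delta-\lambda\log_2(5/4)$ when $\lambda/5\le\delta\le 1/2-3\lambda/10$. The capacity for perfect recovery is also found for uniform databases, and for all i.i.d. databases when $\lambda$ is small.

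## I. Introduction

Removing names from user records does not prevent re-identification, since the records can be matched against correlated public data [1]. The limits of such attacks have been studied under perfect recovery [2] and near-perfect recovery [3]. The central parameter is the growth rate $R$ of a database with about $2^{nR}$ rows (users) and $n$ columns (attributes).

Motivated by sampling errors in time series, Bakirtas and Erkip studied matching under random column deletions and replications [4], [5]. In [6] they let a privacy-preserving adversary choose the deleted columns, and showed that it lowers the matching capacity substantially. That adversary, like the one in [5], acts on an i.i.d. database that it has seen in full. When the columns are time instants, it can therefore publish nothing until collection has ended.

We ask how much of the adversary's advantage survives when publication may lag collection by only $L$ columns, and we answer this exactly. A sliding window offers many opportunities to search the database for a row resembling the protected user. We show that only one of them can be exploited. An optimal adversary first deletes columns according to the protected row alone. It then searches one window for a decoy row, and afterwards deletes the columns in which the decoy and the protected user differ.

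The closest earlier work outside database matching concerns causal erasure channels. The wait-and-push attack appears in [7], [8]. Chen, Jaggi and Langberg [9] obtained the capacity by list decoding a prefix and disambiguating with the suffix. They also observed that a look-ahead of $\epsilon n$ changes the capacity little when $\epsilon$ is small. We borrow both ideas. In those works the code is designed and known in advance, whereas here the rows are random data revealed over time, and [9] does not determine the value of a linear look-ahead. Our main step is a score, combining the retained past with the visible future, that yields short lists for all deletion patterns at once. The offline endpoint of our formula is the exponent of the generalized asymptotic equipartition property [10], and we claim no novelty for it.

Section II formulates the problem. Section III states the main results and proves achievability, and Section IV proves the converse. Section V treats two other privacy goals, and Section VI concludes.

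*Notation:* We write $[n]=\{1,\dots,n\}$, $(u,t]=[t]\setminus[u]$ and $z^+=\max\{z,0\}$. Logarithms are in base 2, and $D(\cdot\|\cdot)$ is the binary Kullback–Leibler divergence. "With high probability" means with probability tending to 1 as $n\to\infty$.

## II. Problem Formulation

Apart from the look-ahead constraint and the Markov rows, the model is that of [6].

**Definition 1 (Unlabeled Database).** The matrix $\mathbf D^{(1)}$ has $m=m_n$ independent rows $X_1,\dots,X_m\in\mathfrak X^n$, where $2\le|\mathfrak X|<\infty$. Each row is a stationary Markov chain with strictly positive transition matrix $P$ and marginal $p_X$. The database is *i.i.d.* if $P(y,z)=p_X(z)$ for all $y,z$. Its *growth rate* is $R=\lim\frac1n\log m_n$, which we assume to be positive.

**Definition 2 (Adversary with Look-Ahead).** A *protected user* $J$ is drawn uniformly from $[m]$, independently of the database, and given to the adversary. The adversary retains or deletes column $t$ as a function of $J$, private randomness, and columns $1,\dots,\min\{t+L,n\}$. It deletes at most $\delta n$ columns. We denote the retained set by $S$ and put $S_t=S\cap[t]$.

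Throughout, $0<\delta<1$, $0\le L=L_n\le n$, and $L_n/n\to\lambda$. We call $L=0$ *causal* and $L=n$ *offline*.

**Definition 3 (Column Deleted Labeled Database).** The matrix $\mathbf D^{(2)}$ consists of the retained columns, with row $i$ moved to position $\Theta(i)$. The permutation $\Theta$ is uniform and independent of everything else. Deletion locations are not marked.

**Definition 4 (Successful Matching Scheme).** A matching scheme maps $(\mathbf D^{(1)},\mathbf D^{(2)})$ to an estimate $\hat\Theta$. It is *successful* if $\Pr(\hat\Theta(J)\ne\Theta(J))\to0$ uniformly over adversaries.

For $L=n$ this is the criterion analyzed in [6], where the deletion pattern may depend on the row being tested.

**Definition 5 (Adversarial Matching Capacity).** The capacity is the supremum of the growth rates that admit a successful scheme, or zero if there are none.

Two distinct rows are *twins* if they agree in every retained column. We put $\hat q=\sum_y p_X(y)^2$.

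Let $K\ge1$ be the least constant with $K^{-1}\le P(y,z)/p_X(z)\le K$ for all $y,z$, so that $K=1$ for i.i.d. databases. Suppose $f\ge0$ depends on the coordinates of a row up to some time and $g\ge0$ on its later coordinates. The Markov property gives

$$K^{-1}\,\mathbb Ef\;\mathbb Eg\le \mathbb E[fg]\le K\,\mathbb Ef\;\mathbb Eg. \tag{1}$$

## III. Main Result and Achievability

For an i.i.d. database, $X\sim p_X$ and $s\ge0$, define

$$T(s)=\mathbb E\big(s+\log p_X(X)\big)^+,\qquad W(s)=\mathbb E\log\big(1-p_X(X)+2^sp_X(X)\big). \tag{2}$$

**Theorem 1 (Matching Capacity with Look-Ahead).** *For an i.i.d. database, the adversarial matching capacity is*

$$C_\lambda(\delta)=\sup_{s\ge0}\Big\{s(1-\delta)-\lambda W(s)-(1-\lambda)\max\{T(s),s\hat q\}\Big\}. \tag{3}$$

*Equivalently, with $C_0$ and $C_1$ defined on $[0,1]$ by (3),*

$$C_\lambda(\delta)=\min_{\substack{\delta_0,\delta_1\in[0,1]\\(1-\lambda)\delta_0+\lambda\delta_1=\delta}}\big\{(1-\lambda)C_0(\delta_0)+\lambda C_1(\delta_1)\big\}. \tag{4}$$

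*If $R>C_\lambda(\delta)$, some adversary gives $J$ a twin with high probability, and every scheme then errs with probability at least $1/2-o(1)$.*

By (4), the adversary performs as if it were offline on $\lambda n$ columns and causal on the rest, with its budget divided optimally between the two parts.

To evaluate the formula, let $\Gamma_\lambda(\delta)$ denote (3) with $T(s)=(s+\log\hat q)^+$ and $W(s)=\log(1-\hat q+\hat q2^s)$. Put

$$s^*=\frac{\log(1/\hat q)}{1-\hat q},\qquad \delta^*=\frac{1-\hat q}{1-\hat q+\hat q2^{s^*}},\qquad \gamma=\log(1-\hat q+\hat q2^{s^*})-s^*\hat q,$$

and $\beta=(1-\lambda)(1-\hat q)$.

**Corollary 1 (Uniform Databases).** *If the entries are i.i.d. uniform, then $C_\lambda=\Gamma_\lambda$. For any $\hat q\in(0,1)$,*

$$\Gamma_\lambda(\delta)=\begin{cases}(1-\lambda)\log\frac1{\hat q}+\lambda D\big(\frac\delta\lambda\,\big\|\,1-\hat q\big),&\delta<\lambda\delta^*,\\[2pt] s^*(1-\hat q-\delta)-\lambda\gamma,&\lambda\delta^*\le\delta\le\lambda\delta^*+\beta,\\[2pt] \lambda D\big(\frac{\delta-\beta}\lambda\,\big\|\,1-\hat q\big),&\lambda\delta^*+\beta<\delta\le1-\hat q,\\[2pt]0,&\delta>1-\hat q.\end{cases}$$

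For uniform bits, $s^*=2$, $\delta^*=1/5$ and $\gamma=\log(5/4)$. At $\delta=1/4$, random deletions leave capacity $0.75$ [4]. Adversarial deletions leave $0.5$ for $\lambda=0$, about $0.339$ for $\lambda=1/2$, and about $0.189$ for $\lambda=1$. For every alphabet, $\Gamma_0$ coincides with the causal erasure capacity of [9], and $\Gamma_1$ is the Gilbert–Varshamov curve.

**Remark 1.** The offline capacity is stated in [6] as $D(\delta\|1-\hat q)$ for $\delta\le1-\hat q$. This agrees with $C_1$ for uniform $p_X$. Otherwise Jensen's inequality, applied to $W$, shows that $C_1(\delta)$ is strictly larger for $0<\delta<1-\hat q$. The converse in [6] treats the distances from one row to the others as independent, but in general they are independent only given that row. We do not use that converse.

We next allow memory. Fix $x\in\mathfrak X^n$, and let $X'$ be a random row. For $A\subseteq[n]$, let $\pi_x(A)$ be the probability that $X'$ equals $x$ on $A$. For an interval $I$, let $N_I(x,x')$ count the positions of $I$ where $x$ and $x'$ agree. Define

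$$T_I(x)=\max_{A\subseteq I}\{s|A|+\log\pi_x(A)\},\qquad W_I(x)=\log\mathbb E\,2^{sN_I(x,X')},\qquad F_I(x)=\sum_{j\in I}p_X(x_j).$$

Lemma 2 below shows that the limits

$$T(s)=\lim_{b\to\infty}\tfrac1b\,\mathbb E\,T_{[b]}(X_1),\qquad W(s)=\lim_{b\to\infty}\tfrac1b\,\mathbb E\,W_{[b]}(X_1) \tag{5}$$

exist. For i.i.d. databases they reduce to (2).

**Theorem 2 (Markov Databases).** *If $L_n\to\infty$, then Theorem 1 holds for every database of Definition 1, with $T$ and $W$ given by (5).*

We prove both theorems together. The equivalence of (3) and (4), and Corollary 1, are verified in Appendix C.

### A. Histogram-Based Deletion Detection

As in [4], [6], the retained columns are identified by their histograms, which do not depend on the order of the rows.

**Lemma 1 (Reduction to Twins).** *With high probability, the columns of $\mathbf D^{(1)}$ have distinct histograms. On this event, one scheme correctly matches every row that has no twin, whatever the adversary does. Conditionally on a row having a twin, every scheme mismatches it with probability at least $1/2$.*

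*Proof.* See Appendix A. ∎

### B. Short Lists for All Deletion Patterns

We need the following estimates for a single row.

**Lemma 2 (Row Estimates).** *Fix $s\ge0$.*

1. *The limits (5) exist. For all $b$, both $|\mathbb ET_{[b]}-bT(s)|$ and $|\mathbb EW_{[b]}-bW(s)|$ are at most $\log K$.*
2. *In probability, uniformly over intervals $I\subseteq[n]$,*
$$T_I(X_J)=|I|T(s)+o(n),\qquad W_I(X_J)=|I|W(s)+o(n),\qquad F_I(X_J)=|I|\hat q+o(n).$$
3. *For fixed $x$ and $u$, conditionally on the first $u$ entries of $X'$,*
$$\Pr\big(|N_{(u,n]}(x,X')-F_{(u,n]}(x)|>K+n^{2/3}\big)\le2e^{-n^{1/3}/(2K^2)}.$$

*Proof.* See Appendix B. ∎

Condition on $J$ and on $X_J=x$. For $0\le t\le n-L$, $A\subseteq[t]$ and $i\ne J$, define the *score*

$$M_i(t,A)=\frac{\mathbb 1\{X_i=x\text{ on }A\}}{\pi_x(A)}\;2^{\,sN_{(t,t+L]}(x,X_i)-W_{(t,t+L]}(x)}.$$

The first factor measures agreement on the retained past, and the second measures agreement in the window. Define the list $\mathcal L(t,A)=\{i\ne J:M_i(t,A)\ge Km\}$.

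**Lemma 3 (Short Lists).** *With probability at least $1-2^{n+1}/n!$, every list $\mathcal L(t,A)$ has fewer than $n$ members.*

*Proof.* Each factor of the score has mean 1, so (1) gives $\mathbb EM_i(t,A)\le K$. Given $x$, the rows therefore belong to a fixed list independently, each with probability at most $1/m$. That list has $n$ or more members with probability at most $\binom mn m^{-n}\le1/n!$. There are fewer than $2^{n+1}$ pairs $(t,A)$. ∎

### C. Row Matching Scheme and Achievability

*Proof of achievability.* Let $0<R<C_\lambda(\delta)$, and choose $s>0$ with

$$R+\lambda W(s)+(1-\lambda)\max\{T(s),s\hat q\}<s(1-\delta). \tag{6}$$

We use the scheme of Lemma 1, so it suffices to show that $J$ is unlikely to have a twin.

Let $\mathcal F_u$ be generated by $J$, the entire row $x=X_J$, the adversary's randomness, and the first $u$ columns. Both $S_t$ and $\mathcal L(t,S_t)$ are $\mathcal F_{t+L}$-measurable. The following events hold with high probability, uniformly over adversaries.

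- **(E1)** The approximations of Lemma 2(2) hold, and all lists have fewer than $n$ members.
- **(E2)** We have $M_i(0,\varnothing)\le nm$ for all $i\ne J$. This follows from Markov's inequality and a union bound.
- **(E3)** For every $t\le n-L$ and every $i\in\mathcal L(t,S_t)$,
$$N_{(t+L,n]}(x,X_i)\le F_{(t+L,n]}(x)+K+n^{2/3}. \tag{7}$$

To obtain (E3), condition on $\mathcal F_{t+L}$. If the list has fewer than $n$ members, apply Lemma 2(3) to each of them. Then sum over the at most $n+1$ values of $t$.

Assume these events, and suppose that $i$ is a twin of $J$. Let $t$ be the first time at which $i\in\mathcal L(t,S_t)$. If there is no such time, put $t=n-L$. In either case (7) holds, since in the second case its interval is empty. We claim that

$$\log M_i(t,S_t)\le\log m+O(\log n). \tag{8}$$

For $t=0$ this is (E2). For $t>0$ we have $M_i(t-1,S_{t-1})<Km$, and it remains to bound the growth of the score in one step. The indicator equals 1 at both times, because $i$ is a twin. By (1),

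$$\pi_x(S_t)\ge \pi_x(S_{t-1})\min_yp_X(y)/K.$$

Moving the window by one column changes the agreement count of any row by at most 1. Hence $sN-W$ changes by at most $2s$. The score thus grows by at most a constant factor, which proves (8).

Row $i$ agrees with $x$ in every retained column. Consequently,

$$\begin{aligned}s|S|&\le s|S_t|+sN_{(t,t+L]}(x,X_i)+sN_{(t+L,n]}(x,X_i)\\
&=\log M_i(t,S_t)+\big[s|S_t|+\log\pi_x(S_t)\big]+W_{(t,t+L]}(x)+sN_{(t+L,n]}(x,X_i)\\
&\le \log m+T_{[t]}(x)+W_{(t,t+L]}(x)+sF_{(t+L,n]}(x)+o(n)\\
&\le nR+tT(s)+LW(s)+(n-L-t)s\hat q+o(n)\\
&\le n\big[R+\lambda W(s)+(1-\lambda)\max\{T(s),s\hat q\}\big]+o(n).\end{aligned} \tag{9}$$

By (6), this gives $|S|<(1-\delta)n$ for large $n$, which violates the budget. Hence $J$ has no twin on these events. ∎

**Remark 2.** The proof allows the adversary to know the whole protected row in advance. Under the hypotheses of Theorems 1 and 2, this knowledge does not change the capacity. Only look-ahead into the other users' data does.

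## IV. Converse

*Proof of the converse.* Let $R>C_\lambda(\delta)$. We first choose rules for handling blocks of columns, and then assemble them into an adversary.

*Block rules.* Fix a block length $b$. Put $a=1$ for an i.i.d. database and $a=b$ otherwise. Below, $X$ denotes a stationary block of the appropriate length. To each rule we assign a point $(r,\kappa)$, recording its cost in growth rate and the fraction of columns it retains.

A *thinning rule* $\sigma$ maps each $x\in\mathfrak X^a$ to a subset of $[a]$. Its point is

$$\frac1a\Big(\mathbb E\log\frac K{\pi_X(\sigma(X))},\ \mathbb E|\sigma(X)|\Big).$$

A *window rule* $k$ maps each $x\in\mathfrak X^b$ to an integer in $\{0,\dots,b\}$. With $\rho_k(x)=\Pr(N_{[b]}(x,X')\ge k(x))>0$, its point is

$$\frac1b\Big(\mathbb E\log\frac K{\rho_k(X)},\ \mathbb Ek(X)\Big).$$

Let $\mathcal A$ be the convex hull of the thinning points and the point $(0,\hat q)$. Let $\mathcal B$ be the convex hull of the window points, and put $\mathcal C=(1-\lambda)\mathcal A+\lambda\mathcal B$.

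For each $x$,

$$\mathbb E2^{sN_{[b]}(x,X')}\le(b+1)\max_{0\le j\le b}2^{sj}\Pr(N_{[b]}(x,X')\ge j).$$

Optimize the rules separately for each $x$ and apply Lemma 2(1). With $\epsilon_b=(2\log K+\log(b+1))/b$, we obtain for all $s\ge0$

$$\max_{(r,\kappa)\in\mathcal C}(s\kappa-r)\ge\lambda W(s)+(1-\lambda)\max\{T(s),s\hat q\}-\epsilon_b. \tag{10}$$

Choose $b$ so that $\epsilon_b<R-C_\lambda(\delta)$.

We claim that $\mathcal C$ contains a point with $r<R$ and $\kappa>1-\delta$. Otherwise, separating $\mathcal C$ from this open quadrant gives $\alpha,s\ge0$, not both zero, such that

$$s\kappa-\alpha r\le s(1-\delta)-\alpha R\qquad\text{on }\mathcal C.$$

Since $\mathcal C$ contains a point with $\kappa=1$, we must have $\alpha>0$, and we rescale to $\alpha=1$. Then (10) gives $R\le C_\lambda(\delta)+\epsilon_b$, a contradiction.

*The adversary.* Write the point just found as a mixture. Its thinning rules have total weight $\tau\le1-\lambda$, its window rules have total weight $\lambda$, and $(0,\hat q)$ has weight $1-\lambda-\tau$. Put $t=\min\{\lfloor\tau n\rfloor,n-L\}$.

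Cover $[t]$ by blocks of length $a$ and $(t,t+L]$ by blocks of length $b$, leaving out $o(n)$ columns. Assign thinning rules to the former blocks and window rules to the latter. A rule of weight $w$ receives a consecutive run of blocks containing $wn+o(n)$ columns. With $x=X_J$, the adversary proceeds as follows.

1. In each block of $[t]$, it retains the columns prescribed by that block's rule applied to $x$. It deletes the uncovered columns of $[t]$. This is feasible because $a-1\le L$ for large $n$.
2. Before deciding on column $t+1$, it looks for a *decoy*. This is a row $i\ne J$ that equals $x$ on $S_t$ and agrees with $x$ in at least $k(x_B)$ positions of each window block $B$, where $k$ is the rule of $B$. It selects the first such row, using only columns up to $t+L$.
3. From column $t+1$ on, it retains exactly the columns in which the decoy agrees with $x$.

If no decoy exists, or if the budget runs out, it retains all remaining columns.

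Given $x$, the set $S_t$ is fixed, so the other rows qualify as decoys independently. By (1), each does so with probability at least the product of $\pi_{x_B}(\sigma(x_B))/K$ over the thinning blocks and $\rho_k(x_B)/K$ over the window blocks. By the law of large numbers, this product is $2^{-nr+o(n)}$ with high probability. Since $r<R$, a decoy exists with high probability.

The decoy is $\mathcal F_{t+L}$-measurable. By Lemma 2(2) and 2(3), it agrees with $x$ in $\hat q(n-t-L)+o(n)$ columns after time $t+L$. Adding the columns retained in the blocks, the three steps retain at least $\kappa n-o(n)>(1-\delta)n$ columns with high probability. The budget is then respected and the decoy is a twin of $J$. Lemma 1 completes the proof. ∎

## V. Other Privacy Goals

In this section the database is i.i.d.

### A. Preventing Perfect Recovery

Suppose that no user is singled out and that success requires $\Pr(\hat\Theta\ne\Theta)\to0$, uniformly over adversaries. By Lemma 1, the adversary now only needs some two rows to be twins. Put $H_2=\log(1/\hat q)$ and $H_\infty=-\log\max_yp_X(y)$, and note that $H_2<2H_\infty$.

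**Theorem 3 (Perfect Recovery).** *The perfect recovery capacity equals $\frac12\Gamma_\lambda(\delta)$ if either*

*(a) $p_X$ is uniform, or*

*(b) $\lambda<\Gamma_\lambda(\delta)\big(\frac1{H_2}-\frac1{2H_\infty}\big)$.*

For every $p_X$ and $\delta<1-\hat q$, condition (b) holds for all sufficiently small $\lambda$. In particular, the causal perfect recovery capacity is $\frac12H_2\big(1-\frac{\delta}{1-\hat q}\big)$. The uniform binary case with $\lambda=1$ is the minimum distance law for random codes [11].

*Proof of achievability.* Write $\Gamma=\Gamma_\lambda(\delta)$. Assume $\Gamma>0$ and take $R<\Gamma/2$ close to $\Gamma/2$. Choose $s>0$ satisfying (6) with $2R$ in place of $R$, for the functions $T,W$ that define $\Gamma$. For a pair of rows, set

$$M_{ii'}(t,A)=\hat q^{-|A|}\,\mathbb 1\{X_i=X_{i'}\text{ on }A\}\;2^{\,sN_{(t,t+L]}(X_i,X_{i'})-LW(s)}.$$

This has mean 1. Let $G(t,A)$ be the graph on $[m]$ whose edges are the pairs with $M_{ii'}(t,A)\ge m^2$. Each pair is an edge with probability at most $m^{-2}$.

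We claim that, given $X_i$, the pair $\{i,i'\}$ is an edge with probability at most $1/m$. In case (a) this holds because the score also has conditional mean 1. In case (b), the score is at most $\hat q^{-|A|-L}$. For $R$ close enough to $\Gamma/2$ and large $n$, an edge therefore requires

$$|A|\ge\frac{2\log m}{H_2}-L\ge\frac{\log m}{H_\infty}.$$

Agreement on $A$ then has conditional probability at most $2^{-H_\infty|A|}\le1/m$.

As in Lemma 3, some vertex has degree at least $n$ with probability at most $m/n!$. Vertex-disjoint edges are independent, so $n$ of them occur with probability at most $1/n!$, as in [12]. If neither happens, the endpoints of a maximal matching cover all edges, and there are fewer than $2n^2$ edges. By a union bound, this holds for all $G(t,A)$ with high probability.

We now follow Section III-C with edges in place of list members, and with $\mathcal F_u$ generated by the adversary's randomness and the first $u$ columns. With high probability, $M_{ii'}(0,\varnothing)\le nm^2$ for all pairs. Agreements after time $t+L$ are binomial and independent of $\mathcal F_{t+L}$. Hence, with high probability, every edge of every $G(t,S_t)$ has at most $\hat q(n-t-L)+n^{2/3}$ of them.

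Given two twins, let $t$ be the first time they form an edge of $G(t,S_t)$, or $n-L$ if they never do. Their score grows by at most a constant factor per step, so it is $O(nm^2)$ at time $t$. Also $|S_t|(s+\log\hat q)\le tT(s)$. Thus (9) holds with $2R$ in place of $R$, and the budget is violated. ∎

*Proof of the converse.* Let $R>\Gamma/2$. Choose $R'\in(\Gamma/2,R)$. In case (b), also require

$$R'<H_\infty(\Gamma/H_2-\lambda),$$

which (b) permits. By continuity, there is $\delta'<\delta$ with $\Gamma_\lambda(\delta')<2R'$.

The identity (4) also holds for $\Gamma_\lambda$, by Appendix C. Together with the expressions for $\Gamma_0$ and $\Gamma_1$, it yields $\tau\in[0,1-\lambda]$ and $\delta_1\in[0,1-\hat q]$ such that

$$\tau H_2+\lambda D(\delta_1\|1-\hat q)=\Gamma_\lambda(\delta'),\qquad \lambda\delta_1+(1-\lambda-\tau)(1-\hat q)\le\delta'.$$

The adversary retains the first $t=\min\{\lfloor\tau n\rfloor,n-L\}$ columns. Among the first $m'=\lceil2^{nR'}\rceil$ rows, call a pair *good* if it agrees on $[t]$ and differs in at most $\delta_1L$ columns of $(t,t+L]$. The expected number of good pairs is

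$$\mu=2^{n(2R'-\Gamma_\lambda(\delta'))+o(n)}\to\infty.$$

In case (a), the events that pairs are good are pairwise independent, so the variance is at most $\mu$. In case (b), counting pairs that share a row bounds the variance by $\mu(1+2m'2^{-tH_\infty})$. Since $D(\delta_1\|1-\hat q)\le H_2$, we have $\tau\ge\Gamma/H_2-\lambda$. Hence $\tau H_\infty>R'$, and the variance is again $O(\mu)$.

By Chebyshev's inequality, a good pair exists with high probability. The adversary selects one using the first $t+L$ columns and deletes its disagreements. With high probability this takes at most $\delta'n+o(n)<\delta n$ deletions. ∎

### B. Large Anonymity Sets

Look-ahead helps because a single decoy can be atypically close to the protected user. It cannot help with many decoys at once. Put $H^{(\delta)}=\sup_{s\ge0}\{s(1-\delta)-T(s)\}$, with $T$ as in (2).

**Proposition 1.** *Let $\ell_n\to\infty$ with $\log\ell_n=o(n)$. If $R>H^{(\delta)}$, a causal adversary gives $J$ at least $\ell_n$ twins with high probability. If $R<H^{(\delta)}$, even an offline adversary does so only with vanishing probability.*

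*Proof.* Let $R>H^{(\delta)}$. Apply the separation argument of Section IV to the convex hull of the thinning points alone. It gives a causal strategy, depending only on $x=X_J$, that with high probability respects the budget and has $m\pi_x(S)\ge2^{\epsilon n}$ for some $\epsilon>0$. Given $x$, the number of twins is binomial with parameters $m-1$ and $\pi_x(S)$, so it exceeds $\ell_n$ with high probability.

Let $R<H^{(\delta)}$. For every $s\ge 0$ and $A$ we have $\log\pi_x(A)\le T_{[n]}(x)-s|A|$. By Lemma 2(2), there is $\epsilon>0$ such that, with high probability, $m\pi_x(A)\le2^{-\epsilon n}$ for all $A$ with $|A|\ge(1-\delta)n$. For such $x$, the probability that some such $A$ leaves $\ell_n$ twins is at most $2^n2^{-\epsilon n\ell_n}\to0$. ∎

## VI. Conclusion

We determined how the protection offered by adversarial column deletions depends on the delay allowed before publication. For i.i.d. databases, a sublinear delay gives the same capacity as no delay. A delay of $\lambda n$ columns is equivalent to offline access to a single stretch of that length, and it gives no advantage when the anonymity set must grow. The single-window law extends to Markov data.

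Two related cases are not settled here. One is the capacity of Markov databases under bounded look-ahead. The other is perfect recovery for non-uniform databases outside condition (b) of Theorem 3, where an adversary might benefit from choosing the two twins at different times.

## Appendix

### A. Proof of Lemma 1

Fix a symbol $y$ and two distinct columns. The difference between their counts of $y$ is a sum of $m$ i.i.d. centered variables in $\{-1,0,1\}$. By (1), each has variance at least $2p_X(y)(1-p_X(y))/K$. By the Berry–Esseen theorem, the sum vanishes with probability $O(m^{-1/2})$, uniformly in the two columns. Hence some two histograms coincide with probability $O(n^2m^{-1/2})\to0$.

When the histograms are distinct, the scheme reads off $S$ from those present in $\mathbf D^{(2)}$. It restricts $\mathbf D^{(1)}$ to $S$ and matches equal rows. This is correct for every row without a twin.

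If a row has a twin, exchanging their values of $\Theta$ leaves $\mathbf D^{(2)}$ unchanged. Since $\Theta$ is uniform and independent of $(\mathbf D^{(1)},J,S)$, the two assignments are equally likely given the observations. ∎

### B. Proof of Lemma 2

For adjacent intervals $I$ and $I'$, (1) gives

$$|T_{I\cup I'}-T_I-T_{I'}|\le\log K,$$

and the same holds for $W$. Thus $\mathbb ET_{[b]}+\log K$ is subadditive in $b$ and $\mathbb ET_{[b]}-\log K$ is superadditive. Fekete's lemma proves part 1 for $T$, and likewise for $W$.

For part 2, extend the row to an infinite stationary chain and cut it into blocks of length $b$. The blocks form an irreducible finite Markov chain. The strong law and part 1 give, almost surely,

$$\limsup_{t\to\infty}|T_{[t]}/t-T(s)|\le(2\log K)/b.$$

Since $b$ is arbitrary, $\max_{t\le n}|T_{[t]}-tT(s)|=o(n)$. Now use $T_{(u,t]}=T_{[t]}-T_{[u]}+O(1)$. The same argument applies to $W$ and $F$.

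For part 3, every row of $P$ dominates $p_X/K$. The laws after $j$ steps from any two initial distributions are therefore within total variation distance $(1-1/K)^j$. Summing this geometric series shows that the conditional mean of $N_{(u,n]}$ is within $K-1$ of $F_{(u,n]}$. It also shows that the Doob martingale of $N_{(u,n]}$ has increments at most $K$ in absolute value. Azuma's inequality gives the claim. ∎

### C. Proof of (4) and Corollary 1

The identity (4) is immediate for $\lambda\in\{0,1\}$, so let $0<\lambda<1$. Put $G_0(s)=\max\{T(s),s\hat q\}$ and $G_1(s)=W(s)$ for $s\ge0$, and set both to $+\infty$ for $s<0$. These functions are convex and finite on $[0,\infty)$. Their conjugates satisfy $G_j^*(1-\delta)=C_j(\delta)$.

For proper convex functions whose domains have a common relative interior point, the conjugate of a sum is the infimal convolution of the conjugates, and the infimum is attained [13, Theorem 16.4]. Applied to $(1-\lambda)G_0+\lambda G_1$, this gives (4) with $\delta_0,\delta_1$ ranging over the reals.

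Since $G_j(s)\le s$, we have $C_j(\delta_j)=+\infty$ for $\delta_j<0$. Since $G_j(s)\ge s\hat q$ and $G_j(0)=0$, we have $C_j(\delta_j)=0$ for $\delta_j\ge1-\hat q$. Each $C_j$ is nonincreasing, so any budget above 1 can be transferred to the other term without increasing the objective. We may thus take $\delta_0,\delta_1\in[0,1]$. The same argument applies to the functions defining $\Gamma_\lambda$.

For the corollary, uniformity gives $p_X(X)=\hat q$, so $C_\lambda=\Gamma_\lambda$. For the functions defining $\Gamma_\lambda$, we have $G_0(s)=s\hat q$ for $s\le s^*$ and $G_0(s)=s+\log\hat q$ for $s\ge s^*$. Also $W'(s^*)=1-\delta^*$. The concave objective in (3) therefore has right derivative $\lambda\delta^*-\delta$ and left derivative $\lambda\delta^*+\beta-\delta$ at $s^*$.

The maximizer lies above, at, or below $s^*$ in the three stated ranges, respectively. Substituting $s^*$ gives the middle expression. The first and third follow from

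$$\sup_{s\ge0}\{s(1-d)-W(s)\}=D(d\|1-\hat q),\qquad 0\le d\le1-\hat q.$$

For $\delta>1-\hat q$, the supremum is attained at $s=0$. ∎
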